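\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}

\title{Counting Lost Bets: A Short Proof that\\ Low Average Regret Forces a World Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why must a policy with low \emph{average} regret encode the dynamics of its environment?
\citet{nayebi2026} proved that it must, for stochastic policies evaluated on bets about $n$ repetitions of a transition.
That proof sorts the bets by margin, counts the close ones with a tail bound, and locates a binomial median.
We give a self-contained proof that needs none of these steps.
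The error in the recovered transition count is at most the expected number of bets the agent loses, by a counting inequality familiar from ordinal regression.
For a policy that bets on the mean, that number is at most one standard deviation, up to rounding.
Together these facts prove the theorem for the same goals, estimator and hypothesis, with smaller constants and no margin parameter: average regret $\bar\delta$ gives mean error at most $1/(2\sqrt n)+\bar\delta+2/n$.
We also shorten the proof of the companion theorem on predictive-state recovery under partial observability.
\end{abstract}

\section{Introduction}
\label{sec:intro}

How much does it take to prove that a competent agent carries a world model?

\citet{richens2025} showed that transition probabilities can be read off a deterministic policy that is nearly optimal on \emph{every} goal in a diagnostic family.
Each goal is a bet on whether a given transition will occur more than $k$ times in $n$ attempts.
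The world-model recovery theorem of \citet[Theorem~1]{nayebi2026} allows the policy to be stochastic and asks only for low regret \emph{on average}, so that the agent may fail some goals completely.

The proof of that theorem has four stages.
It imports the exact optimal value of each branch of a bet from \citet{richens2025}, and uses a margin lemma to convert regret into the probability of choosing the wrong branch.
It relates the estimator to the binomial median and splits the thresholds at a margin $\gamma$.
It counts the thresholds of smaller margin by applying the one-sided Chebyshev inequality to both tails.
Finally, it quotes the fact that a binomial median lies within $1$ of the mean.

\begin{figure}[t]
\centering
\begin{tabular}{l*{9}{c}cc}
\toprule
Threshold $k$ & 0&1&2&3&4&5&6&7&8 & Number of $R$s & Bets lost\\
\midrule
Winning bet & $R$&$R$&$R$&$R$&$R$&$L$&$L$&$L$&$L$ & $X=5$ & 0\\[2pt]
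Agent & $R$&\fbox{$L$}&$R$&$R$&\fbox{$L$}&$L$&\fbox{$R$}&$L$&$L$ & $4$ & 3\\[3pt]
Reference & $R$&$R$&$R$&\fbox{$L$}&\fbox{$L$}&$L$&$L$&$L$&$L$ & $m=3$ & 2\\
\bottomrule
\end{tabular}
\caption{If the transition occurs $X$ times, the bet $R$ (``more than $k$'') wins at exactly $X$ thresholds. In any row, the number of $R$s therefore differs from $X$ by at most the number of lost bets (boxed). A row that switches once, at $m$, loses exactly $|X-m|$ bets.}
\label{fig:count}
\end{figure}

\paragraph{Our contribution.}
We replace the four stages by one count, made first for the agent and then for a reference policy (Fig.~\ref{fig:count}).
The resulting proof of Theorem~\ref{thm:main}, given in full in Appendix~\ref{app:main}, is simpler in three ways:
\textbf{(i)} it treats all thresholds alike, with no margin lemma and no split at $\gamma$;
\textbf{(ii)} it uses only the mean and variance of the binomial law, with no tail bound and no median; and
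\textbf{(iii)} it never determines an optimal policy or an optimal value.
Its only outside ingredients are the Cauchy--Schwarz inequality and the fact that a finite irreducible Markov chain almost surely visits each state infinitely often.
The argument can be put in one sentence:
\begin{quote}
A policy that misjudges a count by $d$ must expect to lose at least $d$ bets about it.
\end{quote}

\paragraph{Partial observability.}
The counterpart of the theorem for partially observed environments recovers predictive state from bets against lotteries \citep[Theorem~3]{nayebi2026}.
We reprove it, with the same constants, by expanding a square (Theorem~\ref{thm:po}).
The two necessity bounds of that paper (its Theorems~2 and~5) already have proofs of a few lines, and we do not revisit them.

\section{Related Work}

The diagnostic goals originate with \citet{richens2025}, while the average-regret formulation and both recovery theorems are due to \citet{nayebi2026}.
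Other extensions work under different hypotheses.
\citet{cifuentes2026} treats stochastic policies with regret below $\tfrac12$ on every goal, using a margin calculation and Bernstein-type tail bounds.
\citet{khetarpal2026} treat deterministic agents that violate a regret bound independently across tasks.
\citet{lu2026} obtain error $O(1/n)+O(\delta)$ for deterministic policies with regret at most $\delta$ on each goal of a different family.
None of these statements covers stochastic policies under average regret alone, and we know of no earlier proof of that case besides the original.
From \citet{cifuentes2026} we take the observation that uniformly random actions suffice to complete the attempts.

Our counting inequality comes from supervised learning.
\citet{li2006} predict an ordinal label by counting the positive answers to threshold questions, and bound its error by the loss on those questions.
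The Quanting reduction of \citet{langford2006} estimates a quantile in the same way, and bounds its regret by that of the threshold classifiers through a rearrangement argument.
The estimator studied below is in effect Quanting for the median.
What we add is the observation that the elementary error count, paired with one explicit reference policy, already proves the whole recovery theorem.
We carry the count over to trajectories with two standard devices: drawing outcomes in advance, as in the reward-stack model for bandits \citep{lattimore2020}, and the coupling inequality \citep{lindvall1992}.

Eliciting a probability through a range of bets is classical \citep{savage1971}.
The Probing reduction of \citet{langford2005} bounds the squared error of a probability estimate by the average regret of threshold decisions.
Theorem~\ref{thm:po} is a bound of that type, and our contribution there is only the short derivation.

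\section{Notation and Constants}
\label{sec:notation}

For a given goal, let $V^\pi$ be the probability that the policy $\pi$ achieves it, and let $V^\star$ be the supremum of this probability over all policies.
Policies may be stochastic and may depend on the goal and the history.
The normalized regret is $\delta:=1-V^\pi/V^\star\in[0,1]$, taken to be $0$ if $V^\star=0$.
Since $V^\star\le1$,
\begin{equation}\label{eq:regret}
V^\star-V^\pi=\delta\,V^\star\le\delta .
\end{equation}
The original bound involves, for $\gamma\in(0,\tfrac12)$, the constants
\begin{equation}\label{eq:constants}
c(\gamma):=\frac{4\gamma}{1+2\gamma}<1,
\qquad
t_\gamma:=\sqrt{\frac{1+2\gamma}{1-2\gamma}}>1 .
\end{equation}
We need them only to compare the two statements.

\section{World model recovery in fully observed environments}
\label{sec:fo}

The environment has a finite state set $\mathcal S$, a finite action set $\mathcal A$, and stationary transition probabilities $P_{ss'}(a)=P(s'\mid s,a)$.
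It is \emph{communicating}: each state can be reached from each other state, with positive probability, by some finite sequence of actions.
Trajectories $(S_0,A_0,S_1,A_1,\dots)$ begin at a fixed state $s_0$.
We fix an integer $n\ge1$ and two distinct marker actions $L,R\in\mathcal A$.

\begin{definition}[Diagnostic goals]\label{def:goal}
Let $s,s'\in\mathcal S$, $a\in\mathcal A$ and $k\in\{0,\dots,n\}$.
An \emph{attempt} is a time $t\ge1$ with $(S_t,A_t)=(s,a)$, and it is a \emph{hit} if $S_{t+1}=s'$.
The goal $G^{(n)}_{s,a,s',k}$ is achieved if there are at least $n$ attempts and the number $N_n$ of hits among the first $n$ satisfies
\[
(A_0=L\ \text{ and }\ N_n\le k)
\qquad\text{or}\qquad
(A_0=R\ \text{ and }\ N_n>k).
\]
\textbf{Interpretation:}
The opening action places a bet on the number of hits.
The agent loses if the bet is wrong, if it opens with neither marker, or if it never completes the attempts.
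\end{definition}

\paragraph{Diagnostic setup.}
When $\pi$ is given the goal $G^{(n)}_{s,a,s',k}$, let $q_{s,a,s',k}$ be its probability of opening with $L$, and let $\delta_{s,a,s',k}$ be its normalized regret.
The estimator of \citet{nayebi2026} is
\begin{equation}\label{eq:estimator}
\widehat P_{ss'}(a):=\operatorname{clip}_{[0,1]}\!\left[\frac1n\left(\sum_{k=0}^n(1-q_{s,a,s',k})-\frac12\right)\right].
\end{equation}
We write $\Delta_{s,a,s'}:=\frac1{n+1}\sum_{k=0}^n\delta_{s,a,s',k}$ for the mean regret on one transition, and $\E_{(s,a,s')}$ for the uniform average over $\mathcal S\times\mathcal A\times\mathcal S$.

\begin{theorem}[Average regret $\Rightarrow$ approximate transition model, without margins]\label{thm:main}
For every policy $\pi$ and every triple $(s,a,s')$, with $p:=P_{ss'}(a)$,
\begin{equation}\label{eq:pointwise}
\big|\widehat P_{ss'}(a)-p\big|
\;\le\;\sqrt{\frac{p(1-p)}{n}}+\Delta_{s,a,s'}+\frac2n .
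\end{equation}
In particular, if the average regret satisfies $\E_{(s,a,s')}[\Delta_{s,a,s'}]\le\bar\delta$, then
\begin{equation}\label{eq:average}
\begin{split}
\E_{(s,a,s')}\big|\widehat P_{ss'}(a)-P_{ss'}(a)\big|
&\le\E_{(s,a,s')}\sqrt{\frac{P_{ss'}(a)(1-P_{ss'}(a))}{n}}+\bar\delta+\frac2n\\
&\le\frac1{2\sqrt n}+\bar\delta+\frac2n .
\end{split}
\end{equation}
\end{theorem}

\begin{remark}[The original statement follows]
Under the same hypothesis, \citet[Theorem~1]{nayebi2026} bounds the left side of \eqref{eq:average}, for each fixed $\gamma\in(0,\tfrac12)$, by
\[
2t_\gamma\,\E_{(s,a,s')}\sqrt{\frac{P_{ss'}(a)(1-P_{ss'}(a))}{n}}+\frac{\bar\delta}{c(\gamma)}+O\!\left(\frac1n\right),
\]
and hence by $t_\gamma/\sqrt n+\bar\delta/c(\gamma)+O(1/n)$.
By \eqref{eq:constants}, $2t_\gamma>2$ and $1/c(\gamma)>1$.
So \eqref{eq:average} implies both bounds for all $\gamma$ at once, with the explicit remainder $2/n$.
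The additional assumption made there, that actions influence transitions, is not needed.
\end{remark}

\begin{remark}[The coefficient of $\bar\delta$]
For the estimator \eqref{eq:estimator}, the coefficient $1$ cannot be lowered.
Take $\mathcal S=\mathcal A=\{L,R\}$ and $S_{t+1}=A_t$, so that each goal has a marker that is certain to be correct.
Let $\pi$ open with the other marker with probability $\varepsilon$, and then act uniformly at random.
Every regret equals $\varepsilon$, and every entry of $\widehat P$ has error tending to $\varepsilon$ as $n\to\infty$.
\end{remark}

The improvement passes to the causal reading of the theorem \citep[Corollary~1]{nayebi2026} by the triangle inequality.

\begin{corollary}[Interventional kernel]\label{cor:causal}
Suppose that the average regret is at most $\bar\delta$, and that the interventional kernel $P^{\mathrm{do}}_{ss'}(a):=\Pr(S_{t+1}=s'\mid S_t=s,\mathrm{do}(A_t=a))$ is entrywise within $\varepsilon_{\mathrm{cMP}}$ of $P$.
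Then $\E_{(s,a,s')}|\widehat P_{ss'}(a)-P^{\mathrm{do}}_{ss'}(a)|$ is at most $\varepsilon_{\mathrm{cMP}}$ plus either bound in \eqref{eq:average}.
\end{corollary}

\section{Recovery under Partial Observability}
\label{sec:po}

When the state is hidden and goals refer only to observations, the quantities to be recovered are probabilities of future observations.

\subsection{Setup and Notation}

\textbf{Tests.}
In a finite partially observed Markov decision process, a \emph{test} $T=(\alpha,W)$ consists of a finite action sequence $\alpha$ and a set $W$ of observation sequences of the same length.
Let $p_T(h)$ be the probability of observing a sequence in $W$ when $\alpha$ is executed after the history $h$.
Histories and tests are drawn independently from distributions $\mathcal H$ and $D$.

\medskip\noindent
\textbf{Threshold bets.}
Fix $K\ge1$ and put $\lambda_k:=(k-\tfrac12)/K$ for $1\le k\le K$.
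In the $k$th bet the agent chooses between the test and a lottery that wins with probability $\lambda_k$.
If it picks the test with probability $q_{T,k}(h)$, then
\begin{equation}\label{eq:po-values}
V^\pi=\lambda_k+q_{T,k}(h)\,\big(p_T(h)-\lambda_k\big),
\qquad
V^\star=\max\{p_T(h),\lambda_k\}.
\end{equation}
Let $\delta_{T,k}(h)$ be the normalized regret, and set $\hat p_T(h):=\frac1K\sum_{k=1}^Kq_{T,k}(h)$.

\subsection{Predictive-state recovery}

\begin{theorem}[Threshold regret $\Rightarrow$ approximate predictive state]\label{thm:po}
If $\E_{h\sim\mathcal H,\,T\sim D}\big[\frac1K\sum_{k=1}^K\delta_{T,k}(h)\big]\le\bar\delta_K$, then
\begin{equation}\label{eq:po-bound}
\E_{h\sim\mathcal H,\,T\sim D}\Big[\big(\hat p_T(h)-p_T(h)\big)^2\Big]\;\le\;2\bar\delta_K+\frac1{4K^2}.
\end{equation}
\end{theorem}

This is Theorem~3 of \citet{nayebi2026}.
Its vector form is the case where $D$ is uniform on tests $T_1,\dots,T_d$: the left side is then $1/d$ times the expected squared Euclidean error in the predictive state $(p_{T_1}(h),\dots,p_{T_d}(h))$.
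The original proof solves a constrained minimization over the agent's responses and evaluates the minimizer.
In Appendix~\ref{app:po} this is replaced by the inequality $xy\le y$ for $x,y\in[0,1]$.

\section{Discussion}

Margins are a natural tool for showing that an agent answers a \emph{particular} bet correctly, since regret says little about a bet that is close to even.
The estimator \eqref{eq:estimator}, however, uses only the \emph{sum} of the answers, and the total number of losses controls that sum directly.
Close bets then need no separate treatment, because their cost is already included in the losses of the reference policy.
This is why the tradeoff between $t_\gamma$ and $1/c(\gamma)$ disappears.

Since \eqref{eq:pointwise} holds for each transition separately, it can be averaged under any weighting of the transitions.
An agent that is competent on only part of its environment therefore yields an accurate model of that part.
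We do not claim that the term of order $n^{-1/2}$ is optimal.
Like the original theorem, the result concerns what can be extracted from a policy and does not describe how the agent computes its actions.

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Fix $(s,a,s')$ and keep only the index $k$, writing $G_k$, $q_k$, $\delta_k$, $V_k^\pi$ and $V_k^\star$.
All sums run over $k=0,\dots,n$.

Draw $Z_1,\dots,Z_n$ independently from $P(\cdot\mid s,a)$, and let $X$ count those equal to $s'$, so that $X$ has mean $np$ and variance $np(1-p)$.
To run a policy, use $Z_i$ as the state following its $i$th attempt, for $i\le n$, and use fresh randomness for everything else.
The trajectory has the correct law, because $Z_i$ is not consulted before the $i$th attempt.
Whenever $n$ attempts occur, $N_n=X$.

\medskip\noindent
\textbf{1. The agent's error is at most its expected number of losses.}
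Run $\pi$ on $G_k$.
If it achieves the goal, then $\ind\{A_0\ne L\}=\ind\{k<X\}$.
The expectations of these two indicators, $1-q_k$ and $\Pr(k<X)$, therefore differ by at most $1-V_k^\pi$.
Since $\sum_k\Pr(k<X)=\E X=np$, summing gives
\begin{equation}\label{eq:agent}
\Big|\sum_k(1-q_k)-np\Big|\;\le\;\sum_k(1-V_k^\pi).
\end{equation}

\medskip\noindent
\textbf{2. Betting on the mean incurs few losses.}
Let $m$ be an integer nearest to $np$.
On $G_k$, let the reference policy open with $R$ if $k<m$ and with $L$ otherwise, and then act uniformly at random.
As the environment is communicating, $(S_t,A_t)_{t\ge1}$ is a finite irreducible Markov chain, so $n$ attempts occur almost surely.
The reference policy thus loses exactly when $\min\{m,X\}\le k<\max\{m,X\}$, which holds for $|X-m|$ values of $k$.
Its success probability on $G_k$ is at most $V_k^\star$, so
\begin{equation}\label{eq:reference}
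\sum_k(1-V_k^\star)\;\le\;\E|X-m|\;\le\;\E|X-np|+\tfrac12\;\le\;\sqrt{np(1-p)}+\tfrac12,
\end{equation}
where the last step is Cauchy--Schwarz.

\medskip\noindent
\textbf{3. Regret bounds the difference.}
By \eqref{eq:regret}, $1-V_k^\pi\le(1-V_k^\star)+\delta_k$.
Clipping to $[0,1]$ moves no point farther from $p$, so \eqref{eq:estimator}, \eqref{eq:agent} and \eqref{eq:reference} give
\[
n\,\big|\widehat P_{ss'}(a)-p\big|
\;\le\;\tfrac12+\sum_k(1-V_k^\pi)
\;\le\;\sqrt{np(1-p)}+1+\sum_k\delta_k .
\]
Here $\sum_k\delta_k=(n+1)\Delta_{s,a,s'}\le n\Delta_{s,a,s'}+1$, and dividing by $n$ proves \eqref{eq:pointwise}.
Averaging over $(s,a,s')$ and using $p(1-p)\le\tfrac14$ proves \eqref{eq:average}.
\end{proof}

\section{Proof of Theorem~\ref{thm:po}}
\label{app:po}

\begin{proof}
Fix $(h,T)$ and drop both from the notation.
Sums run over $1,\dots,K$.
We have $q_jq_k\le q_{\max\{j,k\}}$, and exactly $2k-1=2K\lambda_k$ ordered pairs of indices have maximum $k$.
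Hence $\hat p^{\,2}\le\frac2K\sum_k\lambda_kq_k$.
Adding $p^2-2p\hat p$ to both sides,
\begin{equation}\label{eq:square}
(\hat p-p)^2\;\le\;p^2-\frac2K\sum_kq_k(p-\lambda_k).
\end{equation}
The optimal responses $q_k^\star:=\ind\{\lambda_k\le p\}$ satisfy $q_j^\star q_k^\star=q^\star_{\max\{j,k\}}$, so \eqref{eq:square} holds with equality for them and their mean $p^\star=\lfloor Kp+\tfrac12\rfloor/K$.
Subtracting this equality from \eqref{eq:square}, and using \eqref{eq:po-values} and \eqref{eq:regret},
\[
(\hat p-p)^2-(p^\star-p)^2
\;\le\;\frac2K\sum_k(q_k^\star-q_k)(p-\lambda_k)
\;=\;\frac2K\sum_k(V_k^\star-V_k^\pi)
\;\le\;\frac2K\sum_k\delta_k .
\]
Since $|p^\star-p|\le1/(2K)$, averaging over $(h,T)$ proves \eqref{eq:po-bound}.
\end{proof}

\end{document}
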